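# On the Number of Conventions a Society Can Choose Among: a threshold for the Highest Cumulative Reward rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the *highest cumulative reward* (HCR) rule of Shoham and Tennenholtz, an agent plays the action that has earned it the most so far. The rule was introduced for choosing between two conventions. We ask how many it can handle. We consider $n$ agents who meet in uniformly random pairs and earn $1$ if their actions agree and $-1$ otherwise. They start with independent uniform actions, remember their full history, and break ties among better actions at random. In this setting, four is the largest number of actions for which a convention emerges in polynomial time. With any fixed number $s\ge5$ of actions, the society stays near an even split for exponentially many iterations, with high probability. With four actions, the number of iterations needed, divided by $(2n^4)^{1/3}$, converges in distribution to the explosion time of an explicit three-dimensional diffusion. We do not settle the case of three actions.

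## 1 Introduction

A society often has to settle on one of several equally good standards. Its members may learn very little from an encounter: only whether it went well. Shoham and Tennenholtz [10] proposed a simple rule for such agents, namely to keep a running total for each action and play the best one. Their simulations showed that this rule, HCR, selects efficiently between two conventions.

For more than two conventions they turned to a different rule, External Majority, in which an agent also sees what its partner played. The two rules coincide for two actions, but not in general. Their experiments suggested that extra conventions do little harm to External Majority, and left open what they do to HCR.

We ask two questions: (1) What is the largest number of conventions among which HCR can choose in a reasonable time? (2) How long does the choice take at that limit?

In informal terms, the article proceeds as follows:

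- We recall the game and the rule, with the full memory that is the default in the experiments of [10].
- We show that a large society, started at random, cannot choose among five or more conventions in any practical time.
- We show that it can choose among four, and determine how long this takes.

In more technical terms:

- The model of Section 2 is taken from [10]. We only specify how ties are broken.
- Section 3 states the results: a lower bound of $e^{cn}$ iterations for $s\ge5$ actions, and a limit law on the scale $n^{4/3}$ for $s=4$. To our knowledge these are the first proved convergence rates for HCR with more than two actions.
- Section 4 explains the threshold. HCR multiplies a small, lasting imbalance between actions by $2/(s-2)$. At $s=4$ this factor is one, and the outcome is decided by an exact quadratic identity for the cumulative rewards.

## 2 Games, rules, and conventions

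### 2.1 The extended coordination game

**Definition 1 [stochastic coordination game]:** There are $n$ agents and $s$ actions. The initial actions are independent and uniform. In each iteration a uniformly random pair of agents meets. Both receive $1$ if their current actions agree, and $-1$ otherwise.

Payoffs $\pm x$ with $x>0$, as in Definition 11 of [10], lead to the same process.

### 2.2 The Highest Cumulative Reward rule

**Definition 2 [HCR]:** For each action $a$, an agent keeps the total payoff $c(a)$ that it has received from $a$, initially $0$. After a meeting it switches if and only if some action has a strictly greater total than its current one. It then picks uniformly among the actions with the highest total.

**Example 1:** Let $s=4$. An agent starts with action 1 and loses, so its totals are $(-1,0,0,0)$. Suppose it moves to action 3, wins once, and loses twice. Its totals are now $(-1,0,-1,0)$, and it moves to action 2 or 4.

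**Definition 3 [convention time]:** $T_n$ is the number of iterations until all agents use the same action.

From that moment every meeting is a win, so the convention is permanent.

## 3 The efficiency of evolution

Throughout, $s$ is fixed and the agents follow Definitions 1 and 2. All proofs are collected in the Appendix.

### 3.1 Five or more actions: a lower bound

**Theorem 1:** Let $s\ge5$ and $\epsilon>0$. There is $c>0$ such that the following holds for all large $n$, with probability at least $1-e^{-cn}$. During the first $e^{cn}$ iterations, the share of agents using each action stays within $\epsilon$ of $1/s$.

### 3.2 Four actions: a limit law

Let $B$ be a standard Brownian motion in $\mathbb R^3$. Let $\zeta$ be the explosion time of
$$dY_1=Y_2Y_3\,d\sigma+dB_1,\quad dY_2=Y_1Y_3\,d\sigma+dB_2,\quad dY_3=Y_1Y_2\,d\sigma+dB_3,\qquad Y(0)=0. \tag{1}$$

**Theorem 2:** Let $s=4$. Then $0<\zeta<\infty$ almost surely, and as $n\to\infty$,
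$$\frac{T_n}{(2n^4)^{1/3}}\longrightarrow\zeta\qquad\text{in distribution.}$$

**Corollary 1:** Four is the largest $s$ for which $T_n$ is at most polynomial in $n$ with probability tending to one.

An agent that remembers only the last $m$ iterations behaves as in Definition 2 until iteration $m$. Hence Theorem 2 also holds whenever $m/n^{4/3}\to\infty$, and Theorem 1 holds up to iteration $\min(m,e^{cn})$.

## 4 The dynamics behind the threshold

### 4.1 From histories to states

By induction, an agent's totals always have the following form, for some level $c_*$. The current action $a$ has total $c_*+h$ with $h\ge0$. The actions in a set $U\not\ni a$ have total $c_*-1$, and the others have total $c_*$.

**Definition 4 [state]:** The *state* of the agent is $x=(a,U,h)$. We call $(a,U)$ its *phase* and $h$ its *height*.

A win raises $h$ by one, and a loss at $h\ge1$ lowers it by one. A loss at $h=0$ changes only the phase. If $|U|<s-1$, the new phase is $(b,U\cup\{a\})$, with $b$ uniform outside $U\cup\{a\}$. Otherwise it is $(a,\emptyset)$. Phases therefore come in *rounds* of length $s$. A round visits every action once, and begins with the action that ended the previous round.

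**Example 1 (cont.):** The agent passes through $(1,\emptyset,0)$, $(3,\{1\},0)$, $(3,\{1\},1)$, $(3,\{1\},0)$ and, say, $(2,\{1,3\},0)$.

Let $W$ and $D$ be the transition matrices of a win and a loss. They act on functions to their right and on measures to their left. Let $1_a$ be the indicator of the states with action $a$, and put $\Delta_af=1_a\cdot(Wf-Df)$. An agent that meets others at rate one, in a society with shares $p=(p_a)$, has generator
$$Q_pf(x)=p_aWf(x)+(1-p_a)Df(x)-f(x),\qquad x=(a,U,h).$$
Write $Q$ for the generator at equal shares, and $\delta_a=p_a-1/s$. Then $Q_p=Q+\sum_a\delta_a\Delta_a$. The *mean-field equation* for the distribution of states is
$$\dot\mu=\mu Q_p,\qquad p_a=\mu(1_a). \tag{2}$$

Let $\psi$ be the distribution on phases under which $|U|$ is uniform on $\{0,\dots,s-1\}$, and the phase is uniform given $|U|$. A change of phase preserves $\psi$. Hence, if all $p_a<1/2$, then $Q_p$ has the stationary distribution
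$$\pi_p(a,U,h)\ \propto\ \frac{\psi(a,U)}{1-p_a}\Big(\frac{p_a}{1-p_a}\Big)^h. \tag{3}$$
We write $\pi$ for $\pi_p$ at equal shares.

### 4.2 The effect of a small imbalance

Under $\pi_p$ the mass of action $a$ is proportional to $1/(1-2p_a)$. It therefore equals
$$\frac1s+\frac{2}{s-2}\,\delta_a+O(|\delta|^2).$$
This suggests the threshold $s=4$. It does not prove it, because agents react with a delay and visit the actions in rounds, which might sustain oscillations.

To exclude these, fix $\lambda=2^{1/100}$ and put $\|\nu\|=\sum_x|\nu(x)|\lambda^{h(x)}$. Let $\mathcal E$ be the space of signed measures of total mass zero and finite norm. For $\nu\in\mathcal E$ write $\delta_a(\nu)=\nu(1_a)$. The linearization of (2) at $\pi$ is the bounded operator
$$\nu L=\nu Q+\sum_a\delta_a(\nu)\,\pi\Delta_a .$$

For $s=4$ we use the three ways of splitting the actions into two pairs:
$$\chi_1=(1,1,-1,-1),\qquad \chi_2=(1,-1,1,-1),\qquad \chi_3=(1,-1,-1,1).$$
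The quantity $g_i=\sum_a\chi_i(a)c(a)$ depends only on an agent's state. For a measure $\mu$, define
$$X_i(\mu)=\mu(g_i),\qquad q_i(\mu)=\sum_a\chi_i(a)\mu(1_a).$$
Thus $X$ measures the imbalance in cumulative rewards, and $q$ the imbalance in shares.

**Lemma 1:** Let $s\ge4$. There are $C,\gamma>0$ such that the following hold on $\mathcal E$ for all $t\ge0$.

1. $\|e^{tQ}\|\le Ce^{-\gamma t}$.
2. If $s\ge5$, then $\|e^{tL}\|\le Ce^{-\gamma t}$.
3. If $s=4$, then $\|e^{tL}-P\|\le Ce^{-\gamma t}$, where $P$ is a projection that commutes with $L$ and with permutations of the actions. Moreover, $q(\nu P)=X(\nu)/2$ and $\|\nu P\|\le C|X(\nu)|$.

### 4.3 The critical case

Let $s=4$. Action $a$ earns the society $p_a(2p_a-1)=2\delta_a^2-1/8$ per agent and unit of time. Since $\delta_a=\frac14\sum_i\chi_i(a)q_i$ and $\chi_1\chi_2\chi_3=1$, equation (2) gives exactly
$$\dot X_1=q_2q_3,\qquad \dot X_2=q_1q_3,\qquad \dot X_3=q_1q_2. \tag{4}$$
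Near $\pi$, Lemma 1 lets us replace $q$ by $X/2$. Adding the noise of the meetings then leads to (1). The next lemma shows that (1) singles out one action.

**Lemma 2:** Almost surely $0<\zeta<\infty$, and there is an action $a$ such that, as $\sigma\uparrow\zeta$, the three numbers $\chi_i(a)Y_i(\sigma)$ tend to $+\infty$ while their differences stay bounded.

So the society leaves the even split with one leading action and three nearly tied ones. When the three are exactly tied, the right side of (4) is a square. This lets us follow the society far from $\pi$.

**Lemma 3:** Let $s=4$, and let $\mu_t$ solve (2). Suppose that $\mu_0$ is a probability measure invariant under permutations of the actions $2,3,4$, with $\|\mu_0\|<\infty$ and $X_1(\mu_0)>0$. Then for every $H$ there is a time $t$ with $\mu_t(a=1,\ h\ge H)>4/5$.

## 5 Discussion and Related work

The closest work is in *multi-agent systems*. The model is that of [10], which proves an $\Omega(n\log n)$ lower bound for two-action games. Its experiments with many actions concern External Majority, so Theorem 1 does not contradict them. It does show that their encouraging conclusion fails for full-memory HCR. Kittock [9] and Delgado [5] studied two-action HCR on networks, mainly by simulation.

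In *distributed computing*, consensus among many opinions is well understood for several rules that observe opinions. For fixed $s$, asynchronous 3-Majority [2] and the undecided-state dynamics [1] take $O(n\log n)$ steps, so they have no threshold of our kind. An exponential lower bound for a payoff-based rule appears in Dyer et al. [7], for win-stay lose-shift in the prisoners' dilemma on the complete graph.

In *statistical mechanics*, the exponent $4/3$ occurs in the mixing time of the mean-field Potts model at its spinodal point, as proved by Cuff et al. [3]. There too it comes from a quadratic drift competing with noise, and it requires a tuned temperature. For HCR the standard payoffs are already critical at four actions. The idea of reducing critical mean-field fluctuations to the kernel of the linearization goes back at least to Dawson [4]. The height resembles the confidence of a voter in Volovik and Redner's two-opinion model [12].

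Some questions remain open. For $s=3$ the factor $2/(s-2)$ exceeds one, and we expect $\Theta(n\log n)$ iterations, but we have no analogue of Lemma 3. We have not analyzed short memories. Finally, the number four depends on the payoffs. With reward $r$ for a match and $-1$ for a mismatch, the calculation of Section 4.2 suggests the threshold $2r+2$, which we have proved only for $r=1$.

## 6 Summary

We studied full-memory HCR, from a random start, in the $\pm1$ coordination game with many actions. Five or more actions keep the society evenly divided for an exponential time. Four actions lead to a convention after order $n^{4/3}$ iterations, with an explicit limit law.

## Appendix: Proofs of Theorems

The proofs of the lemmas, given last, do not use the theorems. Constants $C$ depend only on $s$. We write $|\cdot|$ for the maximum norm of a vector, and $|\nu|_1=\sum_x|\nu(x)|$.

**Standard tools.** We use three published results.

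- **(T1)** [6] Let $Q$ be the bounded generator of an irreducible chain on a countable set, with stationary distribution $\pi$. Suppose $V\ge1$ and $QV\le-cV+C1_F$, with $c>0$ and $F$ finite. Then $\sum_y|e^{tQ}(x,y)-\pi(y)|V(y)\le C'V(x)e^{-\gamma t}$ for some $C',\gamma>0$.
- **(T2)** [11] Suppose a martingale starts at $0$, has jumps of size at most $j$, and has predictable variation at most $v$. It reaches $y>0$ with probability at most $\exp(-y^2/(2jy+2v))$.
- **(T3)** [8, Theorem 7.1.4] Suppose a sequence of square-integrable martingales in $\mathbb R^3$ starts at $0$ and has jumps tending uniformly to $0$. Suppose their predictable covariations are continuous and converge in probability to $\sigma I$ at each time $\sigma$. Then they converge in law to standard Brownian motion.

**Continuous time.** Let each pair meet at rate $1/(n-1)$, so that the iterations form a Poisson process of rate $n/2$. In the proofs of the theorems, $\mu_t$ is the empirical distribution of states. An agent using $a$ wins at rate $\tilde p_a=(np_a-1)/(n-1)=p_a+O(1/n)$ and loses at rate $1-\tilde p_a$. Hence
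$$\mu_t=\mu_0+\int_0^t\mu_rQ_{\tilde p(r)}\,dr+M_t, \tag{5}$$
where $M$ is a measure-valued martingale. By (T2), for every state $x$, every $k\ge0$ and $0<y\le1$,
$$\Pr\Big(\sup_{k\le t\le k+1}|M_t(x)-M_k(x)|\ge y\Big)\le2e^{-ny^2/8}. \tag{6}$$

The right side of (2) is Lipschitz in $|\cdot|_1$ on probability measures. So for any solution $\bar\mu$ of (2), Gronwall's inequality gives
$$|\mu_t-\bar\mu_t|_1\le e^{Ct}\Big(|\mu_0-\bar\mu_0|_1+\sup_{r\le t}|M_r|_1+C/n\Big). \tag{7}$$
Let $m_0$ be uniform on the states $(a,\emptyset,0)$, and let $m_t=m_0e^{tQ}$. By symmetry $m_t$ has equal shares, so it solves (2).

**Two elementary facts.** For a bounded operator $G$,
$$\int_r^{r'}dM_u\,e^{(t-u)G}=(M_{r'}-M_r)e^{(t-r')G}+\int_r^{r'}(M_u-M_r)Ge^{(t-u)G}du. \tag{8}$$
We bound such integrals by applying (8) on intervals of length at most one.

Next, suppose $y(t)=y(t_1)+w(t)-\int_{t_1}^tk(r)(y(r)+e(r))\,dr$ with $k\ge0$. Then
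$$|y(t)|\le|y(t_1)|+2\sup_{[t_1,t]}|w|+\sup_{[t_1,t]}|e|. \tag{9}$$
Indeed, $u=y-w$ satisfies $\dot u=-k(u+w+e)$, so $|u|$ cannot increase while it exceeds $\sup|w+e|$.

### Proof of Theorem 1:

Let $\tau_*$ be the first time at which some share exceeds $1/3$.

*Step 1: few agents are high.* Fix $t$ and an integer $H\ge1$, and put $\eta=2^{-H}$. Consider the walk on $\{0,1,\dots\}$ with up-rate $1/3$ and down-rate $2/3$. Let $w(r,h)$ be one plus the probability that this walk, started from $h$ at time $r$, is at least $H$ at time $t$. Then $w$ is nondecreasing in $h$. Comparison with the stationary walk gives $w(0,0)\le1+\eta$.

Put $V_r=\prod_jw(r,h_j(r))^{1/2}$, where $h_j$ is the height of agent $j$. Suppose a meeting multiplies the values of $w$ for agents $i,j$ by $\theta_i,\theta_j$. It then multiplies $V$ by
$$\sqrt{\theta_i\theta_j}\le1+\tfrac12(\theta_i-1)+\tfrac12(\theta_j-1).$$
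So the drift of $V$ is at most $V/2$ times the sum of the relative drifts of the processes $w(r,h_j(r))$. Before $\tau_*$ each agent wins at rate at most $1/3$, so these drifts are nonpositive. Thus $V$ stopped at $\tau_*$ is a supermartingale.

Since $V_t=2^{n\mu_t(h\ge H)/2}$, we obtain
$$\Pr\big(t\le\tau_*,\ \mu_t(h\ge H)\ge2\eta\big)\le(1+\eta)^{n/2}2^{-\eta n}\le e^{-\eta n/6}. \tag{10}$$

*Step 2: the noise is small.* For each $H$ there is $c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$,
$$\mu_t(h\ge H)\le4\eta,\qquad|M_t-M_r|_1\le17\eta \tag{11}$$
for all $r\le t\le\min(\tau_*,e^{cn})$ with $t-r\le1$.

For the first bound, apply (10) at the multiples of $\eta$. Between two consecutive multiples there are at most $\eta n$ meetings, except with exponentially small probability. For the second bound, (6) limits the contribution of the finitely many states with $h\le H$ to $\eta$. By (5) and the first bound, the other states contribute at most $16\eta$. For small $c$, a union bound covers all times.

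*Step 3: the shares stay close to $1/s$.* We may assume that $\epsilon$ is small. Let $\tau$ be the first time with $|\delta|\ge\epsilon$, so that $\tau\le\tau_*$. Choose $H$ with $\epsilon^2/2<\eta\le\epsilon^2$. Choose an integer $\ell=O(\log(1/\epsilon))$ with $\lambda^He^{-\gamma\ell}\le\eta$.

We work on the event (11) and consider $t\le\min(\tau,e^{cn})$. Define
$$\omega_t=\int_0^t\sum_a\delta_a(r)\,\pi\Delta_ae^{(t-r)Q}dr .$$
For $t\ge\ell$, variation of constants in (5) gives
$$\mu_t=\mu_{t-\ell}e^{\ell Q}+\int_{t-\ell}^t\sum_a\big(\delta_a(r)+O(1/n)\big)\mu_r\Delta_ae^{(t-r)Q}dr+\int_{t-\ell}^tdM_r\,e^{(t-r)Q}.$$
By Lemma 1(1) and (11), the first term is within $C\eta$ of $\pi$ in $|\cdot|_1$. By (8), the last term is at most $C\ell\eta$. Hence $|\mu_t-\pi|_1\le C\epsilon\ell$.

For $t\ge2\ell$ we may therefore replace $\mu_r$ by $\pi$ in the middle term, at a cost of $C\epsilon^2\ell^2$. The part of $\omega_t$ coming from $r<t-\ell$ is at most $C\eta$. Consequently
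$$|\delta(t)-\delta(\omega_t)|\le C\epsilon^2\ell^2. \tag{12}$$

For $t\le2\ell$, use (7) with $\bar\mu=m$, Hoeffding's inequality for $\mu_0$, and (11) with a second, sufficiently large value of $H$. Except with exponentially small probability, these give $|\delta(t)|\le\epsilon^2$. Then $\|\omega_t\|\le C\epsilon^2$, so (12) holds here too.

Finally, $\omega_0=0$ and
$$\dot\omega_t=\omega_tL+\sum_a\big(\delta_a(t)-\delta_a(\omega_t)\big)\pi\Delta_a .$$
By Lemma 1(2) and (12), $\|\omega_t\|\le C\epsilon^2\ell^2$. So $|\delta(t)|\le C\epsilon^2\ell^2<\epsilon$ for all $t\le\min(\tau,e^{cn})$, which forces $\tau>e^{cn}$. By time $e^{cn}$ there have been at least $e^{cn}$ iterations, except with exponentially small probability. Decreasing $c$ completes the proof. ∎

### Proof of Theorem 2:

Put
$$\beta=(16n)^{1/3},\qquad\alpha=4/\beta,\qquad\eta=n^{-2/5},\qquad t_0=\log^2n .$$
Then $\alpha^2=\beta/n$ and $\alpha^2\ll\eta\ll\alpha$. Fix a sufficiently small absolute constant $\epsilon\le1/12$, and large constants $R$ and $H$. We let $n\to\infty$ first, and then $R,H\to\infty$.

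Let $\nu_t=\mu_t-m_t$. By symmetry, $\nu_t$ and $\mu_t$ have the same values of $X$ and $q$. Let $\tau$ be the first time with $\|\nu_t\|\ge\epsilon$, capped at $n$.

*Step 1: the noise and the initial period.* Before $\tau$ all shares are at most $1/3$, so $2^{h_j(t)}-t/3$ is a supermartingale for each agent $j$. Hence, with probability $1-O(1/n)$, no height exceeds $3\log_2n$ up to time $\tau$. In that case $M$ is supported on $O(\log n)$ states, each of weight $O(n^{0.03})$. By (6) with $y=n^{-1/2}\log n$, with probability tending to one,
$$\|\nu_0\|\le n^{-0.45},\qquad\|M_t-M_r\|\le n^{-0.45}\quad(r\le t\le\tau,\ t-r\le1).$$
The pathwise estimates below are made on this event. In particular $\|\nu_t\|\le\epsilon+\eta$ for $t\le\tau$.

With $N(\nu)=\sum_a\delta_a(\nu)\,\nu\Delta_a$, equation (5) becomes
$$d\nu=\Big[\nu L+N(\nu)+\sum_a\delta_a(\nu)(m_t-\pi)\Delta_a+O(1/n)\Big]dt+dM. \tag{13}$$
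The semigroup $e^{tL}$ is bounded. So for $t\le\min(t_0,\tau)$,
$$\|\nu_t\|\le Ct_0n^{-0.45}+C\int_0^t\big(e^{-\gamma r}+\|\nu_r\|\big)\|\nu_r\|\,dr .$$
Apply Gronwall's inequality up to the first time that $\|\nu\|$ exceeds $1/t_0$. It shows that $\tau>t_0$ and that $\|\nu_t\|\le\eta$ on $[0,t_0]$. After $t_0$, the term of (13) containing $m_t-\pi$ is $O(1/n)$.

*Step 2: reduction to three coordinates.* Let $\xi=\nu-\nu P$, and let a star denote the supremum over $[t_0,t]$. For $t\le\tau$, Lemma 1(3), (8) and (13) give
$$\|\xi\|^*\le C\eta+C(\|\nu\|^*)^2,\qquad\|\nu\|^*\le C|X|^*+\|\xi\|^*.$$
Since $\epsilon$ is small, it follows that
$$\|\nu\|^*\le C(|X|^*+\eta),\qquad|q-X/2|\le\|\xi\|\le C\big(\eta+(|X|^*)^2\big). \tag{14}$$

By (4) and (5),
$$dX_1=\big(q_2q_3+O(1/n)\big)dt+dM(g_1), \tag{15}$$
and similarly for $X_2$ and $X_3$. A meeting of actions $a,b$ changes $X_i$ by $\pm(\chi_i(a)+\chi_i(b))/n$, with the same sign for every $i$. Therefore
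$$d\langle M(g_i),M(g_j)\rangle=\frac1n\big(1_{i=j}+O(|\delta|+1/n)\big)dt,\qquad d\langle M(g_i)\rangle\le\frac2n\,dt. \tag{16}$$

*Step 3: the diffusion.* Let $t_1$ be the first time after $t_0$ with $|X|\ge R\alpha$. Define
$$Y^n(\sigma)=X(t_0+\beta\sigma)/\alpha,\qquad B^n_i(\sigma)=(M_{t_0+\beta\sigma}-M_{t_0})(g_i)/\alpha .$$
Up to $\min(t_1,\tau)$, (14) gives $\|\nu\|=O(R\alpha)$. Thus $\tau$ can precede $t_1$ only through its cap $n\gg\beta$. On this interval, (14) and (15) give, uniformly,
$$dY^n_1=(Y^n_2Y^n_3+o(1))\,d\sigma+dB^n_1,\qquad Y^n(0)=o(1),$$
and similarly for the other coordinates.

Stop $B^n$ at the end of this interval, and continue it by an independent Brownian motion. By (16) and (T3), it converges to $B$. The drift of (1) is Lipschitz on bounded sets. Also, $Y$ almost surely crosses the boundary of $[-R,R]^3$ immediately after its hitting time $\sigma_R<\zeta$. Gronwall's inequality therefore yields
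$$\big((t_1-t_0)/\beta,\ X(t_1)/\alpha\big)\longrightarrow(\sigma_R,Y(\sigma_R))\quad\text{in distribution.} \tag{17}$$

Put $\theta=10^{-3}$. Outside an event whose probability vanishes as $n\to\infty$ and then $R\to\infty$, the following hold after renaming the actions:

- $|X_i(t_1)-R\alpha|\le\theta R\alpha$ for all $i$, by (17) and Lemma 2.
- $|(M_t-M_{t_1})(g_i)|\le\alpha$ for all $i$ and $t_1\le t\le t_1+3\beta/R$. By (16) and Doob's inequality, this fails with probability at most $18/R$.
- $t_1+3\beta/R<n$.

*Step 4: one action pulls ahead.* Consider $t_1\le t\le\min(\tau,t_1+3\beta/R)$. Let $\nu^\circ$ be the average of $\nu$ over the permutations of the actions $2,3,4$, and let $\nu^\perp=\nu-\nu^\circ$. These permutations permute $X_1,X_2,X_3$. Put
$$A(t)=\sup_{t_1\le r\le t}\ \max_{i,j}|X_i(r)-X_j(r)|.$$

The measure $N(\nu^\circ)$ is invariant under these permutations, so $\|N(\nu)^\perp\|\le C\epsilon\|\nu^\perp\|$. Also $\|\nu^\perp\|\le CA+\|\xi^\perp\|$ and $\|\xi_{t_1}\|\le C\eta$. Arguing as in Step 2, now from time $t_1$, we get
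$$\sup_{[t_1,t]}\|\xi^\perp\|\le C\eta+C\epsilon A(t). \tag{18}$$

Let $\bar X$ be the mean of the $X_i$, and define
$$u(t)=\bar X(t_1)+\frac13\int_{t_1}^t(q_1q_2+q_1q_3+q_2q_3)\,dr .$$
By (15), $|\bar X-u|\le2\alpha$. We claim that $q_i>u/3$ for all $i$ throughout.

Consider the times up to and including a first failure. On these times $u$ is nondecreasing and at least $(1-\theta)R\alpha$. Apart from $O(1/n)$, the drift of $X_1-X_2$ is
$$-q_3(q_1-q_2)=-\tfrac12q_3(X_1-X_2+e),\qquad|e|\le C\|\xi^\perp\|,$$
and likewise for the other differences. By (9) and (18),
$$A\le2\theta R\alpha+6\alpha+C\eta+C\epsilon A .$$
So $A\le5\theta R\alpha$ for small $\epsilon$ and large $R$. It follows that $|X_i-u|\le u/100$, that $|X|^*\le2u$, and that $u\le C\epsilon$. Now (14) gives $q_i\ge0.48u$. Hence no failure occurs.

Thus $\dot u\ge u^2/9$, and $u$ would become infinite within time $9/((1-\theta)R\alpha)<3\beta/R$. Since $u\le C\epsilon$ up to $\tau$, we conclude that $\tau\le t_1+3\beta/R$. At time $\tau$, (14) and (18) give
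$$\|\mu_\tau-\mu_\tau^\circ\|=O(R\alpha),\qquad\|\mu^\circ_\tau-\pi\|\le2\epsilon,\qquad X_1(\mu_\tau^\circ)\ge c_0\epsilon,$$
for an absolute constant $c_0>0$.

*Step 5: the leader gains a large majority.* Let $\mathcal K$ be the set of probability measures $\mu$ that are invariant under permutations of $2,3,4$ and satisfy $\|\mu-\pi\|\le2\epsilon$ and $X_1(\mu)\ge c_0\epsilon$. The norm bound makes the heights uniformly integrable, so $\mathcal K$ is compact in $|\cdot|_1$.

Solutions of (2) depend continuously on their initial value. By compactness, the conclusion of Lemma 3 holds for every initial value in $\mathcal K$ at some time $t\le t_H$, where $t_H$ does not depend on $n$.

With probability tending to one, no agent has more than $\log n$ meetings during $[\tau,\tau+t_H]$. Heights then remain $O(\log n)$, and (6) gives $\sup|M_t-M_\tau|_1=o(1)$ on this interval. Apply (7) from time $\tau$, with the solution started at $\mu_\tau^\circ$. It shows that the first time $t_2\ge\tau$ with
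$$\mu_{t_2}(a=1,\ h\ge H)\ge0.79$$
is at most $\tau+t_H$.

*Step 6: the remaining agents join.* Let $\tau'$ be the first time after $t_2$ with $p_1<3/4$. Until then, users of action 1 win with probability at least $2/3$, and all others lose with probability at least $2/3$.

For a user of action 1, $2^{-h}$ is therefore a supermartingale until $\tau'$ or until $h=0$. An agent counted at $t_2$ thus abandons action 1 by time $\tau'$ with probability at most $2^{-H}$. If $\tau'<\infty$, at least $0.04n$ of these agents have done so. By Markov's inequality, $\Pr(\tau'<\infty)\le25\cdot2^{-H}$.

For any agent put $Z=c(2)+c(3)+c(4)-3c(1)$, which is $O(\log n)$ at $t_2$. Before $\tau'$, each of its meetings changes $Z$ by $\pm3$ if it uses action 1, and by $\pm1$ otherwise. In both cases the change is downward with probability at least $2/3$. Hence $\exp(Z/10+(t-t_2)/50)$ is a supermartingale until $\tau'$.

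An agent not using action 1 has $Z\ge-3$. By a union bound, either $\tau'<\infty$ or all agents use action 1 at time $t_2+C\log n$, except with probability $o(1)$.

*Conclusion.* No convention exists before $t_1$. Outside an event of arbitrarily small probability, one is reached by $t_1+3\beta/R+t_H+C\log n$. Since $\sigma_R\uparrow\zeta$, (17) shows that the convention time divided by $\beta$ converges in distribution to $\zeta$. The law of large numbers for the Poisson process converts time into iterations, and $n\beta/2=(2n^4)^{1/3}$. ∎

### Proof of Lemma 1:

Put $b(p)=p\lambda+(1-p)/\lambda-1$, which is negative for $p\le1/3$. The generator $Q$ is irreducible, and $Q\lambda^h=b(1/s)\lambda^h$ for $h\ge1$. So part 1 follows from (T1).

*Reduction to a scalar equation.* We complexify $\mathcal E$. Write $L=Q+J$, and $R_z=(z-Q)^{-1}$ for $\operatorname{Re}z>-\gamma$. Put $\kappa=1/(s-1)$ and $f=1_1-\kappa\sum_{a\ne1}1_a$.

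By symmetry, $(\pi\Delta_aR_z)(1_{a'})$ depends only on whether $a=a'$, and its sum over $a'$ is zero. Hence $\delta(\nu JR_z)=K(z)\delta(\nu)$, where $K(z)=(\pi\Delta_1R_z)(f)$ is analytic. Thus $JR_zJ=K(z)J$. Whenever $K(z)\ne1$,
$$(z-L)^{-1}=R_z+\frac{R_zJR_z}{1-K(z)}. \tag{19}$$

*The order of the actions.* Draw a phase from $\psi$, conditioned on having action 1. Let $\rho_k$ be the mean of $f$ after $k$ changes of phase.

The position $i$ of the initial phase in its round is uniform on $\{1,\dots,s\}$. At later positions of that round, $f=-\kappa$. At the first position of the next round, $f$ equals $1$ if $i=s$, and $-\kappa$ otherwise. At each other position of the next round, its mean is $-\kappa$ times that value. Each further round multiplies these means by $-\kappa$.

Averaging over $i$ gives $\rho_1=0$ and
$$\rho_k=\frac{-\kappa(s-k+2)+\kappa^2(k-2)}{s}=-\kappa^2(s+1-k)\qquad(2\le k\le s).$$
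It also gives $\rho_{k+s}=-\kappa\rho_k$ for all $k\ge1$. Consequently
$$\sum_{k\ge1}|\rho_k|=\frac{s}{2(s-2)}. \tag{20}$$

*Computing $K$.* Under $Q$, the sum of an agent's payoffs is a walk with up-rate $1/s$ and down-rate $1-1/s$. Call the time it needs to descend one unit a *stint*. For $\operatorname{Re}z\ge0$, let $\varphi=\varphi(z)$ be the Laplace transform of a stint. Then $|\varphi|\le1$, and conditioning on the first step gives
$$z=\frac{(1-\varphi)(s-1-\varphi)}{s\varphi}. \tag{21}$$

From height $h$, the phase changes after $h+1$ stints, and then after every further stint. The stints are independent of each other and of the sequence of phases. For $\operatorname{Re}z>0$, average the function $\int_0^\infty e^{-zt}e^{tQ}f\,dt$ over the initial phase above. At height $h$ this gives
$$v(h)=\frac{1-\varphi^{h+1}S}{z},\qquad S=1-(1-\varphi)\sum_{k\ge1}\rho_k\varphi^{k-1}.$$
The same formula at $h=-1$ gives the value after a loss at height $0$. By (3) and (21),
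$$K(z)=\frac1s\sum_{h\ge0}(1-\kappa)\kappa^h\big(v(h+1)-v(h-1)\big)=\frac{(s-2)\varphi(1+\varphi)S}{(s-1-\varphi)^2}.$$
By continuity this holds for $\operatorname{Re}z\ge0$. Rearranging,
$$(s-1-\varphi)^2(1-K)=(s-2)(s-4)+(1-\varphi)\Gamma, \tag{22}$$
where
$$\Gamma=4s-7+(s-3)\varphi+(s-2)(1+\varphi)\sum_{k\ge1}\rho_k\varphi^k .$$

By (20), $|\Gamma-(4s-7)|\le2s-3<4s-7$, so $\operatorname{Re}\Gamma>0$. If $z\ne0$, then $\varphi\ne1$, so also $\operatorname{Re}(1-\varphi)>0$. A product of two numbers with positive real parts is neither zero nor a negative real. Hence, in $\operatorname{Re}z\ge0$, the function $1-K$ has no zero if $s\ge5$. If $s=4$, its only zero there is $z=0$, which is simple by (21) and (22).

The operator $L$ is bounded, so its spectrum is compact. Part 2 now follows from (19). For $s=4$, the resolvent has at most a simple pole at $0$, with a residue $P$ of rank at most three. The rest of the spectrum lies in a half-plane $\operatorname{Re}z\le-\gamma'<0$. So $P$ is the spectral projection onto $\ker L$, and $e^{tL}\to P$ exponentially fast. It commutes with $L$ and with every permutation of the actions.

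*The kernel for $s=4$.* Under $\pi_p$, action $a$ has mass $1/4+\delta_a+O(|\delta|^2)$. Given the action $a$, the mean height is $p_a/(1-2p_a)$, and each other action is in $U$ with probability $1/2$. So
$$X_i(\pi_p)=\sum_a\chi_i(a)\,\pi_p(1_a)\Big(\frac{p_a}{1-2p_a}+\frac12\Big)=2\sum_a\chi_i(a)\delta_a+O(|\delta|^2).$$

Let $\nu$ be the derivative of $\pi_p$ at equal shares, in a direction $\delta$ of sum zero. Then $\delta(\nu)=\delta$ and $X(\nu)=2q(\nu)$. Differentiating $\pi_pQ_p=0$ gives $\nu L=0$. These derivatives form a three-dimensional space, so they are all of $\ker L$, and $X$ is injective on it.

Finally, (4) has no linear term, so $X(\nu L)=0$ for every $\nu\in\mathcal E$. Hence $X(\nu P)=X(\nu)$, and part 3 follows. ∎

### Proof of Lemma 2:

The drift of (1) is $\nabla V$, where $V(y)=y_1y_2y_3$. It is locally Lipschitz, so $\zeta>0$. Put $A(\sigma)=\int_0^\sigma\|\nabla V(Y)\|_2^2\,dr$. We first show that $A(\zeta)=\infty$ almost surely.

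If $\zeta$ and $A(\zeta)$ were both finite, then $Y$ would have a finite limit at $\zeta$ by the Cauchy–Schwarz inequality. This is impossible.

For the event $\{\zeta=\infty,\ A(\infty)<k\}$, switch off the drift when $A$ reaches $k$. By Girsanov's theorem, the resulting law is equivalent to Wiener measure on $[0,\infty)$. Under Wiener measure $A(\sigma)$ is distributed as $\sigma^3A(1)$, with $A(1)>0$, so $A(\infty)=\infty$ almost surely. The event therefore has probability zero for every $k$.

Since $V$ is harmonic, $V(Y)-A$ is a continuous local martingale with quadratic variation $A$. Thus $V(Y)/A\to1$ as $\sigma\uparrow\zeta$. The inequality of arithmetic and geometric means gives $\|\nabla V\|_2^2\ge3|V|^{4/3}$. So eventually $\dot A\ge A^{4/3}$, and $\zeta<\infty$.

As $V(Y)\to+\infty$, the signs of the $Y_i$ are eventually constant, with product $+1$. They are therefore $(\chi_1(a),\chi_2(a),\chi_3(a))$ for some $a$. Multiplying by these signs preserves (1), so we may take all $Y_i$ positive near $\zeta$.

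The drift of $Y_1-Y_2$ is $-Y_3(Y_1-Y_2)$. By (9) this difference stays bounded, and so do the other two. Since the product tends to infinity, every coordinate does. ∎

### Proof of Lemma 3:

The solution keeps its symmetry and has finite norm at all times. Write $p=p_1$. The other shares equal $(1-p)/3\le1/3$. All the $q_i$ equal $q=(4p-1)/3$, and all the $X_i$ equal $X=\mu(g)$, where
$$g=c(1)-\tfrac13\big(c(2)+c(3)+c(4)\big).$$
By (4), $\dot X=q^2$.

Put $v_a=\mu(1_a\lambda^h)$. With $b$ as in the proof of Lemma 1,
$$\dot v_a\le b(p_a)v_a+1. \tag{23}$$
So $v_2,v_3,v_4$ are bounded.

Suppose that $\mu_t(a=1,\ h\ge H)\le4/5$ for all $t$. This remains true when $H$ increases, so we may take $H$ to be a large integer. Define
$$F=1_1\cdot\frac1H\sum_{j=H}^{2H-1}(h-j)^+ .$$
We have $Q_p\big(1_1(h-j)^+\big)=1_1\big((2p-1)1_{h>j}+p1_{h=j}\big)$. We also have $q^2-\frac89(2p-1)=(q-\frac23)^2\ge0$. Therefore
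$$\frac d{dt}\mu(F)\le\frac45(2p-1)^++\frac1H\le\frac9{10}q^2+\frac1H .$$

The function $g-F$ is bounded on the states with action 1, and is $O(1+h)$ on the others. So $X-\mu(F)$ is bounded in time, while its derivative is at least $q^2/10-1/H$. Uniformly in $r\le t$, it follows that
$$\int_r^tq^2\le\frac{10(t-r)}H+O(1).$$

Since $b$ is affine and $b(1/4)<0$, we have $b(p)\le b(1/4)/2+Cq^2$. For large $H$ this gives $\int_r^tb(p)\le-c(t-r)+O(1)$ with $c>0$. By (23), $v_1$ is bounded too.

Hence $\|\mu_t\|$ and $X$ are bounded, and $\int_0^\infty q^2<\infty$. As $q$ is Lipschitz in time, $q\to0$, and so $\delta\to0$. In the equation
$$\frac d{dt}(\mu-\pi)=(\mu-\pi)Q+\sum_a\delta_a\,\mu\Delta_a,$$
the last term then tends to zero in norm. By Lemma 1(1), $\|\mu_t-\pi\|\to0$, so $X(\mu_t)\to X(\pi)=0$. But $X$ is nondecreasing and starts out positive, a contradiction. ∎
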